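# A Short Proof of Ergodicity for Adaptive Sticky Generalized Metropolis under the Strong Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Martino, Casarin, Leisen and Luengo for the adaptive sticky multiple-try Metropolis algorithm. Suppose that the proposals satisfy the strong Doeblin condition with history-dependent constants $a_j$, and let $B_t=\prod_{j\le t}(1-a_j)$. We show that the total variation error is at most $2\int B_t\,d\mu$, for an explicit probability law $\mu$ on histories, and that the algorithm converges whenever $B_t\to0$ in probability. The proof uses a single formula for the transition, applied to test functions that are centred for every support set. The original statement leaves $\mu$ unspecified, and its proof uses the law of the algorithm itself. We show by an example that the inequality is false for that law. The bound $2(\mathbb E B_t)^{1/2}$ holds instead, and its exponent cannot in general be increased.

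**Keywords:** Adaptive Markov chain Monte Carlo, Multiple-try Metropolis, Doeblin condition, Total variation.

## 1 Introduction

Adaptive Markov chain Monte Carlo methods revise the proposal distribution while the simulation runs (see Haario et al. (2001)). The sequence of states is then no longer Markov, and its convergence needs a separate argument. A common route asks that the adaptation diminish over time (Roberts and Rosenthal, 2007). Holden et al. (2009) observed that an independence sampler can do without this requirement if it learns only from points it has discarded.

Martino et al. (2013) combined this idea with the multiple-try Metropolis (MTM) transition of Liu et al. (2000), obtaining the adaptive sticky MTM (ASMTM) algorithm. Their main result, Theorem 2 of that paper, assumes a strong Doeblin condition with constants $a_j(\mathcal S_{j-1})$ that depend on the current set of support points. It bounds the total variation error by $2\int\prod_{j\le t}(1-a_j(\mathcal S_{j-1}))\,d\mu$, and it asserts convergence when the product tends to zero.

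Their proof follows the single-try proof of Holden et al. (2009). It first establishes invariance by computing the joint density of the state and the history. It then finds a rejection sampler inside each transition, introduces regeneration indicators, and decomposes the conditional law of the state into a mixture. A later version of the work also appeals to Holden et al. (2009) (see Martino et al. (2018), Appendix A of the arXiv version). We know of no other proof. For a fixed proposal the problem is well understood: see Mengersen and Tweedie (1996) for one try, and Yang and Liu (2023) and Bertholom et al. (2026) for exact rates with several tries.

Our first contribution is a proof that needs no history densities, no conditioning on histories and no regeneration indicators. We consider functions of the state and the support set whose mean under the target is zero for every support set. The transition preserves this class, and a part of the transition with mass $a_t$ annihilates it. Removing that part at each iteration gives the bound.

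The ingredients have precedents. Preservation of this class is the dual form of the conditional invariance found by Holden et al. (2009). Viewing a Metropolis move as an exchange of coordinates is standard (see Tierney (1998), and Neklyudov et al. (2020) for MTM). The symmetric form of the move probability appears in Yang and Liu (2023), and our lower bound on it is equivalent to the one in Martino et al. (2013). Subtracting a minorant from a kernel is Doeblin's classical device. The simplification comes from applying these facts to centred functions on the joint space.

Our second contribution concerns the measure $\mu$, which the original statement does not define. The original proof integrates against the law of the algorithm, and the single-try theorem of Holden et al. (2009) is stated for that law. **In this reading the inequality is false.** We prove it with $\mu$ equal to the law of a residual chain, and we derive a square-root bound under the law of the algorithm. The convergence assertion holds as originally stated, with no additional hypothesis. So does the inequality when the constants are deterministic.

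Section 2 describes the algorithm and states the convergence results. Section 3 presents the counterexample, and Section 4 concludes. Appendix A contains the whole convergence proof. Appendix B verifies the counterexample and is not used in that proof.

## 2 Adaptive Generalized Metropolis

### 2.1 The multiple-try algorithm

Let $\pi$ be a probability density with respect to a $\sigma$-finite measure $dx$ on a measurable space $\mathcal X$. At iteration $t$, a support set $\mathcal S$ determines a normalized proposal density $q_t(\cdot|\mathcal S)$, which is positive wherever $\pi$ is. All functions are jointly measurable, and $0/0=0$. We write $(x_t,\mathcal S_t)$ for the state and the support set after $t$ iterations. The initial pair has an arbitrary law $\nu$.

For $\mathbf y=(y_1,\dots,y_M)$, let $\mathbf y^{j,x}$ be the vector obtained by replacing $y_j$ with $x$.

> **Algorithm 1. ASMTM**
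>
> For $t=1,2,\dots$, with $x=x_{t-1}$:
>
> 1. **Proposal.** Put $q=q_t(\cdot|\mathcal S_{t-1})$ and $w=\pi/q$.
>
> 2. **MTM step.** Draw $y_1,\dots,y_M$ independently from $q$, and choose $j$ with probability proportional to $w(y_j)$. With probability
> $$\min\left[1,\frac{w(y_j)+\sum_{k\ne j}w(y_k)}{w(x)+\sum_{k\ne j}w(y_k)}\right]$$
> put $(x_t,\mathbf z)=(y_j,\mathbf y^{j,x})$. Otherwise, or if all tries have weight zero, put $(x_t,\mathbf z)=(x,\mathbf y)$.
>
> 3. **Update.** Draw $\mathcal S_t$ from a Markov kernel $U_t(\cdot|\mathcal S_{t-1},\mathbf z)$.

The vector $\mathbf z$ holds the $M$ discarded points. In Martino et al. (2013), step 3 inserts at most one of them into the support set by a random test. We allow any kernel $U_t$, so all their tests are covered. The case $M=1$ is their adaptive sticky Metropolis algorithm.

### 2.2 Invariance and convergence

The pair $(x_t,\mathcal S_t)$ is a Markov chain. We denote its kernel at iteration $t$ by $K_t$. The *strong Doeblin condition* requires constants $a_t(\mathcal S)\in(0,1]$ such that

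$$q_t(x|\mathcal S)\ge a_t(\mathcal S)\,\pi(x)\qquad\text{for all }t,\ x,\ \mathcal S. \tag{1}$$

Call a bounded function $F(x,\mathcal S)$ *centred* if

$$\int F(x,\mathcal S)\,\pi(x)\,dx=0\qquad\text{for every }\mathcal S.$$

We compare $K_t$ with an ideal transition $N_t$. From $(x,\mathcal S)$, draw $\mathbf y$ as in step 2, choose $j$ uniformly, and draw the new support set from $U_t(\cdot|\mathcal S,\mathbf y^{j,x})$. Then draw the new state from $\pi$, independently of everything else. By this independence, $N_tF=0$ for every centred $F$.

**Lemma 1.** *(i) If $F$ is centred, so is $K_tF$. (ii) Under condition (1), $K_t\ge a_tN_t$.*

Part (i) yields the invariance theorem of Martino et al. (2013).

**Theorem 1.** *If $x_{t-1}$ has law $\pi$ and is independent of $\mathcal S_{t-1}$, then $x_t$ has law $\pi$ and is independent of $\mathcal S_t$.*

By part (ii), under condition (1) the equation

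$$K_t=a_tN_t+(1-a_t)R_t \tag{2}$$

defines a residual Markov kernel $R_t$. Where $a_t=1$, we take $R_t=K_t$. Let $\mu$ be the law of the chain with initial law $\nu$ and kernels $R_1,R_2,\dots$. Let $\mathbb P$ and $\mathbb E$ refer to the algorithm, and let $p_t$ be the law of $x_t$ under $\mathbb P$. Put

$$B_t=\prod_{j=1}^t\bigl(1-a_j(\mathcal S_{j-1})\bigr).$$

As in the original paper, we use the $L_1$ normalization $\|p-\pi\|_{TV}=\sup_{|f|\le1}|p(f)-\pi(f)|$.

**Theorem 2.** *Under condition (1), for every $M\ge1$ and $t\ge1$,*

$$\|p_t-\pi\|_{TV}\ \le\ 2\int\prod_{j=1}^t\bigl(1-a_j(\mathcal S_{j-1})\bigr)\,d\mu\ \le\ 2\sqrt{\mathbb E B_t}. \tag{3}$$

*In particular, $\|p_t-\pi\|_{TV}\to0$ if $B_t\to0$ in probability under either $\mathbb P$ or $\mu$.*

If $a_j(\mathcal S)\ge\alpha_j$ for deterministic numbers $\alpha_j$, the first inequality gives the bound $2\prod_{j\le t}(1-\alpha_j)$. Lemma 1 and both theorems are proved in Appendix A.

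## 3 Choice of the measure on histories

One cannot replace $\mu$ by $\mathbb P$ in the first inequality of (3). To see this, take

$$\mathcal X=[-1,1],\qquad \pi(x)\propto\tilde\pi(x)=2-|x|,\qquad x_0=0,\qquad \mathcal S_0=\{-1,1\}. \tag{4}$$

Let $q(\cdot|\mathcal S)$ be proportional to the piecewise linear interpolant $\tilde q(\cdot|\mathcal S)$ of $\tilde\pi$ at the points of $\mathcal S$, and let $d(z)=|\tilde\pi(z)-\tilde q(z|\mathcal S)|$. These are the construction in Eq. (8) and the distance in Eq. (10) of Martino et al. (2013). No tail pieces are needed on this state space. Condition (1) holds, and we use its best constant $a(\mathcal S)=\min_x q(x|\mathcal S)/\pi(x)$.

We consider two updates. For $M=1$, the original test inserts the discarded point $z$ with probability $\eta(d(z))$, where $\eta:\mathbb R^+\to[0,1]$ is continuous and strictly increasing, with $\eta(0)=0$. For general $M$ and an integer $n\ge1$, we insert at most one point, choosing $z_i$ with probability

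$$\frac{\varphi_n(z_i)-1}{\sum_{k=1}^M\varphi_n(z_k)},\qquad \varphi_n(z)=1+n\,d(z)^n. \tag{5}$$

This is the two-stage test of their Section 4.1 with a different score $\varphi$. For $M=1$ it is an instance of the first update.

**Theorem 3.** *Consider example (4) with the proposals above.*

*(a) For $M=1$ and every such function $\eta$, we have $\|p_2-\pi\|_{TV}>2\,\mathbb EB_2$.*

*(b) For any fixed $M\ge1$ and update (5), no constant $C$ satisfies $\|p_t-\pi\|_{TV}\le C\,\mathbb EB_t$ for all $n$ and $t$.*

*(c) For $M=1$, update (5) and any $\gamma>1/2$, no constant $C$ satisfies $\|p_t-\pi\|_{TV}\le C(\mathbb EB_t)^\gamma$ for all $n$ and $t$.*

The example also locates the gap in the regeneration proof. That proof takes $B_t$ to be the probability of no regeneration given the support sets. But the support sets carry information about past regenerations. With $M=1$, observing $\mathcal S_1=\{-1,y,1\}$ for some $0<|y|<1$ reveals that the first proposal was rejected. The conditional probability of no regeneration in two steps is then $1-a(\mathcal S_1)$, which equals $4B_2$.

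## 4 Conclusions

Under the strong Doeblin condition, the convergence theorem for the ASMTM rests on two properties of one denominator. It is symmetric in the current and the selected point, and it is at most $M/a_t$. Centred test functions turn these properties directly into a total variation bound, for any number of tries and any update based on the discarded points. The product in that bound is averaged over the residual chain. Averaging over the algorithm itself costs a square root, which is unavoidable in general and leaves the convergence criterion unchanged.

## A Proofs

**Proof of Lemma 1:** Fix $t$ and $\mathcal S$. Write $a=a_t(\mathcal S)$, $Q(d\mathbf y)=\prod_kq(y_k)\,dy_k$ and $G(x,\mathbf z)=\int F(x,\mathcal S')\,U_t(d\mathcal S'|\mathcal S,\mathbf z)$. Try $j$ is selected and accepted with probability $w(y_j)/D_j$, where

$$D_j=\max\{w(x),w(y_j)\}+\sum_{k\ne j}w(y_k).$$

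Therefore

$$K_tF(x,\mathcal S)=\int G(x,\mathbf y)\,Q(d\mathbf y)+\sum_{j=1}^M\int\frac{w(y_j)}{D_j}\Bigl[G(y_j,\mathbf y^{j,x})-G(x,\mathbf y)\Bigr]Q(d\mathbf y). \tag{6}$$

(i) Integrate (6) against $\pi(x)\,dx$. The first term gives zero by Fubini's theorem, since $F$ is centred. In the $j$-th summand, exchange $x$ and $y_j$. The factor $\pi(x)q(y_j)w(y_j)/D_j=\pi(x)\pi(y_j)/D_j$ is unchanged and the bracket changes sign, so this term also gives zero.

(ii) By (1), $w\le1/a$, and so $D_j\le M/a$. For bounded $F\ge0$, keeping only the accepted moves gives

$$K_tF(x,\mathcal S)\ \ge\ \frac aM\sum_{j=1}^M\int w(y_j)\,G(y_j,\mathbf y^{j,x})\,Q(d\mathbf y)\ =\ a\,N_tF(x,\mathcal S). \tag{7}$$

The equality holds because $w(y_j)q(y_j)=\pi(y_j)$ and $\mathbf y^{j,x}$ does not involve $y_j$. □

**Proof of Theorem 1:** Every centred function has mean zero at $(x_{t-1},\mathcal S_{t-1})$. By Lemma 1(i), the same holds at $(x_t,\mathcal S_t)$. Apply this to $(\mathbb I_A(x)-\pi(A))\,\mathbb I_C(\mathcal S)$ for measurable sets $A$ and $C$. □

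**Proof of Theorem 2:** Put $L_j=(1-a_j)R_j$. By (2), $L_j\le K_j$, and the two kernels agree on centred functions.

For $|f|\le1$, the function $F(x,\mathcal S)=f(x)-\pi(f)$ is centred. By Lemma 1(i), so is each $K_{j+1}\cdots K_tF$. Hence

$$p_t(f)-\pi(f)=\nu K_1\cdots K_tF=\nu L_1\cdots L_tF=\int B_t\,F(x_t,\mathcal S_t)\,d\mu .$$

Since $|F|\le2$, the first inequality in (3) follows.

On paths up to time $t$, the measure $B_t\,d\mu$ is generated by the kernels $L_j$, and $\mathbb P$ by the kernels $K_j\ge L_j$. Thus $B_t\,d\mu\le d\mathbb P$ on these paths, and

$$\Bigl(\int B_t\,d\mu\Bigr)^2\le\int B_t^2\,d\mu\le\mathbb EB_t .$$

This is the second inequality. The convergence assertion follows because $0\le B_t\le1$. □

**Remark.** The same proof gives a better constant for $M>1$. In (7), replace $a/M$ by $b_j=(1/a+\sum_{k\ne j}w(y_k))^{-1}$ inside the $j$-th integral. The inequality remains valid. Since $b_j$ does not involve $y_j$, the new minorant still annihilates centred functions. By Jensen's inequality, its mass satisfies

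$$\rho_t(\mathcal S)=M\int b_1\,dQ\ \ge\ \frac{Ma}{1+(M-1)a}.$$

So Theorem 2 holds with $\rho_t$ in place of $a_t$ and the corresponding residual law. For a fixed proposal and the best $a$, this is the constant of Yang and Liu (2023).

## B Limitations of the expected-product bound

**Proof of Theorem 3:** Since $q(\cdot|\mathcal S_0)=1/2$ and $\max\pi=\pi(0)=2/3$, we have $a(\mathcal S_0)=3/4$. If $0\in\mathcal S$, the interpolation is exact and $a(\mathcal S)=1$. At $\mathcal S_0$ the distance is $d(z)=1-|z|$. Finally, $\pi$ has no atoms, so

$$\|p_t-\pi\|_{TV}\ge2\,\mathbb P(x_t=0). \tag{8}$$

(a) We first check that $w$ is largest at $0$ for every finite $\mathcal S\supseteq\mathcal S_0$. This is clear if $0\in\mathcal S$. Otherwise, let $s<0<s'$ be the support points adjacent to $0$. The ratio $\tilde\pi/\tilde q$ equals $1$ outside $(s,s')$ and exceeds $1$ at $0$. On each of $[s,0]$ and $[0,s']$ it is a ratio of positive affine functions, hence monotone. This proves the claim.

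It follows that $w(0)=1/a(\mathcal S)$, and a proposal from the state $0$ is accepted with probability $\int q(y)w(y)/w(0)\,dy=a(\mathcal S)$.

Let $u$ and $v$ be the conditional means of $1-a(\mathcal S_1)$ given that the first proposal $y$ is rejected and accepted, respectively. Acceptance discards the point $0$, so $v=(1-\eta(1))/4$. Rejection discards $y$, which is almost surely nonzero. Keeping only the event that $y$ is not inserted, we obtain

$$u\ \ge\ \tfrac14\,\mathbb E\bigl[1-\eta(1-|y|)\,\big|\,\text{rejection}\bigr]\ >\ v.$$

The first two proposals are both rejected with probability $u/4$. By (8),

$$\|p_2-\pi\|_{TV}\ \ge\ 2\cdot\frac u4\ >\ 2\cdot\frac14\Bigl(\frac u4+\frac{3v}4\Bigr)=2\,\mathbb EB_2 .$$

(b) Consider one iteration from $(0,\mathcal S_0)$, and let $r$ be its rejection probability. Then $r>0$, because almost surely every try has smaller weight than $0$. Call the iteration a *stay* if it rejects and inserts nothing, and a *fit* if it accepts and inserts $0$. Let $r_n$ and $s_n$ be the probabilities of these two events.

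As $n\to\infty$, we have $\varphi_n(0)\to\infty$ and $\varphi_n(z)\to1$ for $z\ne0$. By dominated convergence, $r_n\to r$ and $s_n\to1-r$.

If the first $t-1$ iterations are stays, then $B_t=4^{-t}$. If the first of them that is not a stay is a fit, then $B_t=0$. The remaining cases have total probability at most $(t-1)(1-r_n-s_n)$. Thus

$$\mathbb EB_t\le4^{-t}r_n^{\,t-1}+(t-1)(1-r_n-s_n),\qquad \mathbb P(x_t=0)\ge r_n^{\,t}.$$

Suppose that $\|p_t-\pi\|_{TV}\le C(\mathbb EB_t)^\gamma$ for all $n$ and $t$, with $\gamma>0$. Using (8) and letting $n\to\infty$ gives

$$2r^t\le C\bigl(4^{-t}r^{t-1}\bigr)^\gamma\qquad\text{for all }t. \tag{9}$$

For $\gamma=1$ this says $2r\,4^t\le C$ for all $t$, which is impossible.

(c) For $M=1$ we have $r=1/4$, and (9) becomes $2\cdot4^{(2\gamma-1)t-\gamma}\le C$ for all $t$. This is impossible when $\gamma>1/2$. □

**Remark.** Part (a) extends to the history-dependent bound (2)–(3) of Holden et al. (2009). Take $M=1$ and always insert the discarded point, which gives an instance of their algorithm. Direct calculation gives

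$$a(\{-1,s,1\})=\frac{3}{(1+|s|)(3-|s|)},$$

so $v=0<u$ and the strict inequality in (a) holds again.

Their chain starts from a density, so let $x_0$ be uniform on $[-\varepsilon,\varepsilon]$. In place of (8), use

$$\|p_2-\pi\|_{TV}\ge2\,\mathbb P(\text{two rejections})-2\pi([-\varepsilon,\varepsilon]).$$

Both $\mathbb EB_2$ and the probability of two rejections are continuous in the starting point, by dominated convergence. The strict inequality therefore persists for small $\varepsilon$. Their bound (4), which has deterministic constants, is not affected.
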